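# Tightness of Optimality-preserving Lumping for Multisite Reaction Networks with Constant Uncertain Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kinetic parameters of a chemical reaction network are often known only up to intervals. Lumping by species equivalence preserves the optimal values of such a network, provided that the parameters are treated as time-varying controls. An unknown rate constant does not vary, however, so the lumped model may predict behavior that no admissible constants produce. We quantify this loss for a molecule with $n$ sites that follow a common mass-action mechanism. The horizon and the total site concentration are fixed, and the initial site states are independent and identically distributed. Under boundedness and nondegeneracy assumptions, constant rates reproduce every trajectory of the lumped control system up to $O(n^{-1/3})$, in the Wasserstein distance on site fractions. For reversible ligand binding with positive rate bounds and initially empty sites, we determine the worst gap between optimal values of normalized costs on the mean occupancy. It has order $n^{-1/2}$ below an explicit critical horizon and order $n^{-1/3}$ above it. If the constants must obey detailed balance, the gap above the critical horizon stays bounded away from zero.

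## I. Introduction

A protein with $n$ binding sites gives rise to a chemical reaction network (CRN) with exponentially many species and rate constants, few of which can be measured. Larsen, Toller, Tribastone, Tschaikowski and Vandin [1] handle both difficulties by passing to a controlled CRN (CCRN), in which each rate is an arbitrary function of time with values in an interval. They lump the $2^n$ configurations of the protein into $n+1$ blocks without changing optimal values or reachable sets on the blocks.

When the intervals express ignorance about constants, this procedure starts with a relaxation. We ask how much the relaxation loses: *which trajectories of the lumped control system come from constant rates in the original network?*

For a single site, constant rates give only monotone binding curves, while controls can make the occupancy oscillate. We show that the difference disappears as $n$ grows, because the configurations that lumping discards can store both the time and a choice of control. The main steps are the following.

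- We turn about $n^{2/3}$ sites into a clock and fewer sites into random bits, using only rates from the given intervals.
- We let the other sites read them. For every bounded mechanism with an active uncertain reaction and its free reactants initially present, this reproduces any lumped trajectory up to $O(n^{-1/3})$ (Theorem 1).
- We bound how quickly constant rates can imitate a switch. Under the same assumptions, this gives a lower bound of order $n^{-1/2}$ (Theorem 2).
- For the binding model of [1], we show that in general no cheaper clock exists and that detailed balance prevents convergence (Theorems 3 and 4).

Throughout, the horizon $T$ and the total site concentration are fixed, and the sites start independently with a common law. For the binding model with positive rate bounds and initially empty sites, the worst gap in optimal values of normalized costs is as follows. The critical horizon $T_*$ is given in (7).

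| Admissible constants | $T<T_*$ | $T>T_*$ |
|---|---|---|
| all constants in the intervals | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/3})$ |
| those with detailed balance | $\Theta(n^{-1/2})$ | $\Theta(1)$ |

Thus the reduction of [1] is asymptotically exact for constant uncertainty too, as long as nothing beyond the intervals is known.

*Related work.* Bortolussi and Gast [2] distinguish constant from time-varying uncertainty in a fixed population model and show that the latter can reach more states. The reductions in [1], [3], [4] concern time-varying parameters. Those in [5], [6] concern constant parameters and ask for closed reduced equations. To our knowledge, the distance between the two interpretations along a family of lumpable networks has not been studied.

Replacing an external protocol by an internal clock is a known idea; see Barato and Seifert [7], [8] and, for quantum systems, [9]. There the clock is an additional subsystem with freely designed dynamics, and [8] shows that ideal control has diverging thermodynamic cost. Here no reaction may be added, and the clock itself perturbs the observed output. Proposition 4 is a variant of the thermodynamic uncertainty relation for state variables of Koyuk and Seifert [10], which builds on [11], [12]. What we add to it is an estimate of dissipation in terms of tracking error.

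*Paper outline.* Section II introduces multisite CCRNs and two measures of the gap. Section III proves the general bounds. Section IV treats the two model families of [1]. Section V concludes, and Section VI constructs the clock and the random bits.

## II. Multisite CCRNs

A CCRN is a mass-action network in which each reaction carries an interval of nonnegative rates. A *control* assigns to each reaction a measurable function of time with values in its interval. We speak of *constant rates* if these functions are constant. Different reactions may receive different constants.

**Definition 1 (Multisite CCRN).** A *mechanism* has a finite set $\mathcal Q$ of site states, a finite set $\mathcal S$ of free species, and finitely many site reactions
$$r:\quad a_r+\rho_r\xrightarrow{[\underline\alpha_r;\overline\alpha_r]} b_r+\pi_r,\qquad a_r,b_r\in\mathcal Q,\quad \rho_r,\pi_r\in\mathbb N_0^{\mathcal S}.$$
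It may also have fixed-rate reactions among the free species, with vector field $g$. The *$n$-site CCRN* $\mathcal C_n$ has the free species and their reactions, and a carrier species $A_\xi$ for each $\xi\in\mathcal Q^n$. For each $r$, $\xi$ and $i$ with $\xi_i=a_r$, it has the reaction
$$A_\xi+\rho_r\longrightarrow A_{\xi'}+\pi_r,\qquad \alpha_{r,\xi,i}\in[\underline\alpha_r;\overline\alpha_r],$$
where $\xi'$ is obtained by putting site $i$ in state $b_r$.

**Example 1.** Our running example is the protein-interaction network of [1]. It has $\mathcal Q=\{0,1\}$ and one ligand $B$. The reaction "on" consumes $B$ and changes a site from $0$ to $1$, and the reaction "off" reverses this. We assume $0<\underline\alpha_{\rm on}<\overline\alpha_{\rm on}$ and $0<\underline\alpha_{\rm off}\le\overline\alpha_{\rm off}$. Initially all sites are empty and $B$ has concentration $y_0>0$.

We give the carriers total concentration $1/n$, so that the sites have total concentration one. Let $p_\xi$ be $n$ times the concentration of $A_\xi$. Let $y$ be the vector of free concentrations, and put $w_r(y)=\prod_{B}y_B^{\rho_r(B)}/\rho_r(B)!$. The initial condition is $p(0)=x_0^{\otimes n}$ and $y(0)=y_0$, where $x_0$ is a probability vector on $\mathcal Q$.

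The mass-action equations for $p$ are the forward equations of a Markov chain $\xi(t)$, in which site $i$ performs $r$ at rate $\alpha_{r,\xi,i}\,w_r(y(t))$. We write $q_t$ for its rate matrix. The chain is only a representation of a deterministic system; in particular, $y$ is not random.

The *composition* of a carrier is $X(\xi)=\frac1n\sum_i e_{\xi_i}$. Let $\mu(t)$ be the law of $X(t)=X(\xi(t))$ and let $x(t)$ be its mean. With $\varphi_r(\xi)=\frac1n\sum_{i:\xi_i=a_r}\alpha_{r,\xi,i}$, we have
$$\dot x=\sum_r(e_{b_r}-e_{a_r})\,w_r(y)\,\mathbb E\varphi_r,\qquad 
\dot y=g(y)+\sum_r(\pi_r-\rho_r)\,w_r(y)\,\mathbb E\varphi_r. \tag{1}$$
For $n=1$ we have $\mathbb E\varphi_r=\alpha_rx_{a_r}$, and we write (1) as $\dot x=G(x,y,\alpha)$, $\dot y=H(x,y,\alpha)$.

Grouping carriers by composition is a CCRN species equivalence in the sense of [1]. In the lumped CCRN, a carrier with $k$ sites in state $a_r$ performs $r$ with a rate in $[k\underline\alpha_r;k\overline\alpha_r]$. Its trajectories are exactly the pairs $(\mu,y)$ generated by controls of $\mathcal C_n$. In one direction, average the rates over a block with weights $p_\xi$; in the other, divide each lumped rate equally among the sites. In the same way, the pairs $(x,y)$ are exactly the trajectories of $\mathcal C_1$.

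We fix $T>0$ and make three assumptions, all satisfied by Example 1.

- **(A1)** The trajectories of $\mathcal C_1$ from $(x_0,y_0)$ exist and are uniformly bounded on $[0;T]$.
- **(A2)** $w_r(y_0)>0$ for every site reaction $r$.
- **(A3)** Some site reaction, denoted by $*$, has $\underline\alpha_*<\overline\alpha_*$, $a:=a_*\ne b:=b_*$ and $x_{0,a}>0$.

We write $|\cdot|$ for the $\ell_1$ norm and $W$ for the associated Wasserstein-1 distance. Positive constants $c,C$, and those implicit in $O$ and $\Theta$, depend only on the mechanism, $x_0$, $y_0$ and $T$. Asymptotic bounds are for all sufficiently large $n$.

By (A1), all trajectories $(x,y)$ are uniformly Lipschitz. Each species is consumed at a rate at most $C$ times its concentration. Hence $c\le w_r(y(t))\le C$ and $x_a(t)\ge c$.

**Definition 2 (Gaps).** The *trajectory gap* is
$$\Gamma_n=\sup_{(\hat\mu,\hat y)}\ \inf_{(\mu,y)}\ \max_{t\le T}\Big(W\big(\mu(t),\hat\mu(t)\big)+|y(t)-\hat y(t)|\Big),$$
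where $(\hat\mu,\hat y)$ ranges over trajectories under controls and $(\mu,y)$ over trajectories under constant rates of $\mathcal C_n$. A cost
$$J=\int_0^TL(t,x,y)\,dt+K(x(T),y(T))$$
with nonnegative differentiable $L,K$ is *normalized* if $\int_0^T\operatorname{Lip}L(t,\cdot)\,dt+\operatorname{Lip}K\le1$. The *value gap* is
$$\gamma_n=\sup_{J\text{ normalized}}\Big(\inf_{\text{constant rates}}J-\inf_{\text{controls}}J\Big).$$

Since $|x-\hat x|\le W(\mu,\hat\mu)$, we have $\gamma_n\le\Gamma_n$. Our lower bounds use the following observation.

**Remark 1.** Fix a trajectory $\hat x$ of $\mathcal C_1$ and at most four test times $t_j$. Put
$$\varepsilon=\int_0^T|x_b-\hat x_b|\,dt+\sum_j|x_b(t_j)-\hat x_b(t_j)|. \tag{2}$$
If $\varepsilon\ge\varepsilon_0$ for all constant rates, then $\gamma_n\ge\varepsilon_0/(T+4)$. Indeed, $\varepsilon$ vanishes for some control, and $\varepsilon/(T+4)$ is a limit of normalized costs, uniformly over trajectories. To obtain these costs, smooth $\hat x_b$ and the absolute value, and replace the point evaluations by narrow smooth weights.

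We end the section with a standard estimate. Let $Z$ be the composition of a fixed group of $m$ sites. Let $\zeta_r(t)$ be the average current rate parameter of $r$ over the sites of the group that are in state $a_r$, or $\underline\alpha_r$ if there are none. Then
$$Z(t)=x_0+\int_0^tG(Z,y,\zeta)\,ds+N(t),\qquad \mathbb E\sup_{t\le T}|N(t)|^2\le C/m. \tag{3}$$
Here $N$ is a martingale with $N(0)=Z(0)-x_0$. The bound follows from Doob's inequality, because the sites start independently and jumps of size $O(1/m)$ occur at rate $O(m)$.

## III. Constant Rates and Controls

### A. Realizing a Control by Constant Rates

A control may send different carriers along different paths. We first show that $O(\log n)$ random bits suffice to choose among them.

**Proposition 1.** For every trajectory $(\hat\mu,\hat y)$ under a control, there are $k\le C\log n$ and measurable functions $\beta_\lambda:[0;T]\to[\underline\alpha;\overline\alpha]$, indexed by $\lambda\in\{+,-\}^k$, with the following property. Let $\dot x_\lambda=G(x_\lambda,\hat y,\beta_\lambda)$ with $x_\lambda(0)=x_0$, and let $\Lambda$ be a uniformly random index. Then for all $t\le T$,
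$$W\big(\operatorname{law}x_\Lambda(t),\hat\mu(t)\big)+\Big|\hat y(t)-y_0-\int_0^t\mathbb E\,H(x_\Lambda,\hat y,\beta_\Lambda)\,ds\Big|\le Cn^{-1/2}. \tag{4}$$

*Proof.* Apply (3) to the whole carrier under the given control. Let $x^\zeta$ solve $\dot x^\zeta=G(x^\zeta,\hat y,\zeta)$ from $x_0$. Gronwall's inequality gives $\mathbb E\sup_t|X-x^\zeta|\le Cn^{-1/2}$. Since $\dot{\hat y}=\mathbb E\,H(X,\hat y,\zeta)$, estimate (4) holds with $(x^\zeta,\zeta)$ in place of $(x_\Lambda,\beta_\Lambda)$.

Let $k$ be minimal with $2^k\ge(n+1)^{|\mathcal Q|+4}$, and draw the $\beta_\lambda$ as independent copies of $\zeta$. Cut the simplex into at most $(n+1)^{|\mathcal Q|}$ pieces of diameter $C/n$. At a fixed time, the sample frequencies of the pieces have expected $\ell_1$ error at most $((n+1)^{|\mathcal Q|}/2^k)^{1/2}\le(n+1)^{-2}$.

Add these errors over the $n+1$ times $jT/n$, and add the $L^1[0;T]$ error of the sample mean of $H(x^\zeta,\hat y,\zeta)$. The sum has expectation at most $C/n$, so it is at most $C/n$ for some sample. All the paths are uniformly Lipschitz, so intermediate times cost a further $C/n$. ∎

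The clock and the bits are built from the same device. Let $\alpha^\circ=(\underline\alpha+\overline\alpha)/2$ and $\bar u=(\overline\alpha_*-\underline\alpha_*)/2$.

**Definition 3 (Cell).** A *cell of size $m$* consists of two disjoint groups of $m$ sites, with compositions $Z^1,Z^2$, and a function $u(Z^1,Z^2)\in[-\bar u;\bar u]$. Reaction $*$ has rate $\alpha^\circ_*+u$ in the first group and $\alpha^\circ_*-u$ in the second. Every other reaction $r$ has rate $\alpha_r^\circ$ in both. We write $D=Z^1-Z^2$.

These rates depend on the configuration alone, so they are constant rates of $\mathcal C_n$. The next two statements hold whatever constant rates are used outside the cell.

**Proposition 2 (Clock).** Fix a trajectory $\hat y$ and $m\ge1$, and let $h=m^{-1/2}$. There are a cell of size $m$ and a real function $\tau$ of its state with the following property. For every measurable $\beta:\mathbb R\to[\underline\alpha;\overline\alpha]$, with $\beta^h(s)=\frac1h\int_s^{s+h}\beta$, and every $t\le T$,
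$$\mathbb E\Big|\int_0^t\big(\beta^h(\tau(s))-\beta(s)\big)ds\Big|\le C\Big(h+\int_0^t|y-\hat y|\,ds\Big).$$

**Proposition 3 (Random Bit).** For every $m\ge 1$ there is a cell of size $m$ for which $D_b(T)$ has a symmetric law and the following holds. For each $h\in(0;T)$, the process $D_b$ has a constant nonzero sign on $[h;T]$ with probability at least $1-e^{-cmh}-C/m$.

Both proofs are given in Section VI. We can now prove the main result.

**Theorem 1 (Realization by Constant Rates).** Under (A1)–(A3), $\Gamma_n\le Cn^{-1/3}$.

*Proof.* Fix $(\hat\mu,\hat y)$. Take $k$ and the $\beta_\lambda$ from Proposition 1, and extend each $\beta_\lambda$ by $\underline\alpha$ outside $[0;T]$. Let $m=\lceil n^{2/3}\rceil$ and $h=m^{-1/2}$. Reserve disjoint sets of sites for one clock of size $m$ and for $k$ bits of size $\lceil\sqrt n\rceil$. Together they occupy a fraction $O(h)$ of the sites.

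Let $\lambda(\xi)$ list the signs of $D_b$ in the $k$ bits, reading zero as $+$. At every unreserved site use the constant rates
$$\zeta(\xi)=\beta^h_{\lambda(\xi)}(\tau(\xi)).$$

The cells evolve independently, because $y$ is deterministic, the sites start independently, and each cell reads only its own state. Let $\Lambda$ list the signs of the bits at time $T$, with zeros resolved by independent fair coins. Then $\Lambda$ is uniform and independent of the clock. By Proposition 3, $\lambda(\xi(s))=\Lambda$ throughout $[h;T]$, except with probability at most $k(e^{-cn^{1/6}}+Cn^{-1/2})\le Ch$. Conditioning on $\Lambda$ in Proposition 2, we find that $R(t)=\int_0^t(\zeta(\xi(s))-\beta_\Lambda(s))\,ds$ satisfies
$$\mathbb E|R(t)|\le C\Big(h+\int_0^t|y-\hat y|\,ds\Big). \tag{5}$$

The reserved sites change the drifts in (1) and (3) by $O(h)$. Therefore
$$X(t)=x_0+\int_0^tG(X,y,\zeta)\,ds+N(t)+O(h),\qquad y(t)=y_0+\int_0^t\mathbb E\,H(X,y,\zeta)\,ds+O(h).$$
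Put $\phi=\mathbb E|X-x_\Lambda|+|y-\hat y|$. Replacing $(X,y)$ by $(x_\Lambda,\hat y)$ in the integrands costs at most $C\int_0^t\phi$ in expectation. Replacing next $\zeta$ by $\beta_\Lambda$ produces a linear combination of the integrals
$$\int_0^t w_r(\hat y)\,x_{\Lambda,a_r}\,\dot R_r\,ds .$$
The coefficient of $\dot R_r$ is bounded and Lipschitz in time. Integration by parts bounds each integral by $C(|R(t)|+\int_0^t|R|)$.

With (4) and (5), this gives $\phi(t)\le Ch+C\int_0^t\phi$, hence $\phi\le Ch$. Finally, (4) yields $W(\mu,\hat\mu)\le\mathbb E|X-x_\Lambda|+Cn^{-1/2}$. ∎

In particular, the lumped reachable sets under controls and under constant rates of $\mathcal C_n$ are within Hausdorff distance $O(n^{-1/3})$ in the metric of Definition 2. The exponent balances the share $m/n$ of sites given to the clock against its timing error $m^{-1/2}$.

### B. A Speed Limit

Let $P_{\xi\xi'}=p_\xi\,q_t(\xi,\xi')$ be the flux from $\xi$ to $\xi'\neq\xi$. With $0/0=0$, define
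$$\sigma(t)=\sum_{\{\xi,\xi'\}}\frac{(P_{\xi\xi'}-P_{\xi'\xi})^2}{P_{\xi\xi'}+P_{\xi'\xi}} .$$
The total flux is at most $Cn$, so $\sigma\le Cn$. We give a direct proof of the form of the uncertainty relation [10] that we need.

**Proposition 4.** Under constant rates, for $0\le s<t\le T$,
$$|\ddot x(t)|\le C\bigg(1+\frac1{t-s}\Big(\int_s^t\sigma\Big)^{1/2}+\Big(n\int_s^t|\dot y|^2\Big)^{1/2}\bigg).$$

*Proof.* The functions $\varphi_r$ in (1) are bounded and do not depend on time. It therefore suffices to bound the derivative of $\mathbb E\varphi_r(\xi(t))$. For $\theta\le t$ let $V_\theta(\xi)=\mathbb E[\varphi_r(\xi(t))\mid\xi(\theta)=\xi]$, so that $\dot V=-qV$. Put
$$\psi(\theta)=p\,q\,V,\qquad \mathcal E(\theta)=\sum_{\xi\ne\xi'}P_{\xi\xi'}\big(V(\xi')-V(\xi)\big)^2,$$
with $p$ a row vector. The derivative to be bounded is $\psi(t)$.

The forward and backward equations give $\dot\psi=p\,\dot q\,V$ and $\mathcal E=\frac{d}{d\theta}\sum_\xi p_\xi V(\xi)^2$. In particular $\int_s^t\mathcal E\le C$. Pairing opposite transitions and applying the Cauchy–Schwarz inequality gives $|\psi|\le(\sigma\mathcal E)^{1/2}$.

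The rates are constant and $w_r(y)\ge c$, so $|\dot q(\xi,\xi')|\le C|\dot y|\,q(\xi,\xi')$ for $\xi\neq\xi'$. Hence $|\dot\psi|\le C|\dot y|(n\mathcal E)^{1/2}$. Insert both estimates into
$$|\psi(t)|\le\frac1{t-s}\int_s^t|\psi|+\int_s^t|\dot\psi|$$
and apply the Cauchy–Schwarz inequality in time. ∎

**Theorem 2 (General Lower Bound).** Under (A1)–(A3), $\gamma_n\ge cn^{-1/2}$.

*Proof.* In $\mathcal C_1$, switch the rate of $*$ from $\underline\alpha_*$ to $\overline\alpha_*$ at $t_1=T/2$, and keep the other rates fixed. The resulting $\hat x_b$ is smooth on either side of $t_1$, and its derivative jumps upward there. So there is $c_1>0$ such that, for small $h$,
$$\hat x_b(t_1+h)-2\hat x_b(t_1)+\hat x_b(t_1-h)\ge c_1h.$$
With test times $t_1$ and $t_1\pm h$ in (2), any constant rates therefore satisfy
$$c_1h\le2\varepsilon+h^2\max_{|t-t_1|\le h}|\ddot x_b(t)|. \tag{6}$$
Proposition 4 with $s=0$ bounds the maximum by $C\sqrt n$. Taking $h=c_0n^{-1/2}$ with $c_0$ small gives $\varepsilon\ge c_1h/4$, and Remark 1 applies. ∎

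## IV. Case Studies

### A. Protein-interaction Networks

We now show that both exponents occur in Example 1. From here on, $X$ and $x$ denote the occupied fraction and its mean, so that $y=y_0-x$. Call $(\overline\alpha_{\rm on},\underline\alpha_{\rm off})$ the *fast* rates and $(\underline\alpha_{\rm on},\overline\alpha_{\rm off})$ the *slow* rates. Their vector fields are
$$f_+(z)=\overline\alpha_{\rm on}(y_0-z)(1-z)-\underline\alpha_{\rm off}z,\qquad f_-(z)=\underline\alpha_{\rm on}(y_0-z)(1-z)-\overline\alpha_{\rm off}z .$$
Every trajectory satisfies $f_-(x)\le\dot x\le f_+(x)$. On $[0;\min\{1,y_0\}]$ both fields decrease strictly, and they have zeros $0<x_-<x_+$. The *critical horizon* is the time that the fast rates need to reach the slow equilibrium:
$$T_*=\int_0^{x_-}\frac{dz}{f_+(z)}. \tag{7}$$

**Example 2.** The intervals used in [1] are $[9.95;10.05]$ for binding and $[0.05;0.15]$ for unbinding. With $y_0=1$ they give $x_-\approx0.885$ and $T_*\approx0.87$.

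Our last auxiliary result says that following an extremal control closely in the mean forces almost all sites to use almost extremal rates. Suppose that $\hat x$ is generated by a control common to all sites, with rate matrix $\hat q_t$. The sites are then independent, so the law $\hat p(t)$ is a product of Bernoulli laws with mean $\hat x(t)$. For any constant rates, put
$$\delta(t)=\frac1n\sum_{\xi\ne\xi'}p_\xi\,|q_t(\xi,\xi')-\hat q_t(\xi,\xi')|,\qquad \mathcal K(t)=\sum_\xi p_\xi\log\frac{p_\xi}{\hat p_\xi}.$$

**Proposition 5.** Let $\hat x$ use the fast rates on $[0;t']$ and the slow rates on $[t';t'']$. Let $t'$ and $t''$ be among the test times in (2). Then
$$\int_0^{t''}\delta\le C\varepsilon\qquad\text{and}\qquad\mathcal K(t)\le Cn\varepsilon\quad\text{for }t\le t''.$$

*Proof.* By (1),
$$f_+(x)-\dot x=\frac1n\,\mathbb E\Big[\sum_{i:\xi_i=0}(\overline\alpha_{\rm on}-\alpha_{{\rm on},\xi,i})\,y+\sum_{i:\xi_i=1}(\alpha_{{\rm off},\xi,i}-\underline\alpha_{\rm off})\Big].$$
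All summands are nonnegative, and $|y-\hat y|=|x-\hat x|$. Hence $\delta\le\dot{\hat x}-\dot x+C|x-\hat x|$ on $[0;t']$. Likewise, $\delta\le\dot x-\dot{\hat x}+C|x-\hat x|$ on $[t';t'']$. Integration gives the first claim.

The two chains start in the same state. So $\mathcal K(t)$ is at most the relative entropy of their path laws, which equals
$$\int_0^t\sum_{\xi\ne\xi'}p_\xi\Big(q\log\frac q{\hat q}-q+\hat q\Big)\,ds .$$
Both rates lie in $[c;C]$ on the edges of the hypercube and vanish on other pairs. The integrand is thus at most $Cn\delta$. ∎

**Theorem 3 (Critical Horizon).** In Example 1, the following hold.

1. If $T<T_*$, then $\gamma_n=\Theta(n^{-1/2})$. The upper bound is achieved by rates that depend only on the number of occupied sites.
2. If $T>T_*$, then $\gamma_n=\Theta(n^{-1/3})$ and $\Gamma_n=\Theta(n^{-1/3})$.

*Proof.* We first prove 1). By Theorem 2, only the upper bound is needed. The occupancy itself will serve as the clock.

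Choose $x_1<x_-$ larger than the value of the fast trajectory at time $T$. Every trajectory $\hat x$ then stays below $x_1-c$ and has speed in $[c;C]$. Prolong it with the fast rates until it reaches $x_1$. Let $\theta$ be the inverse function, extended beyond $x_1$ with slope $1/f_+(x_1)$.

Put $h=n^{-1/2}$ and $\theta^h(z)=\frac1h\int_z^{z+h}\theta$. The derivative of $\theta^h$ lies in $[c;C]$ and is $C/h$-Lipschitz. For $z\le x_1$, its reciprocal is within $Ch$ of $[f_-(z);f_+(z)]$. We can therefore choose admissible rates such that
$$(\theta^h)'(z)\big(\alpha_{\rm on}(z)(y_0-z)(1-z)-\alpha_{\rm off}(z)\,z\big)=1+O(h),\qquad z\le x_1 .$$
Use these at all sites of a carrier with occupied fraction $z$. For $z>x_1$ use the fast rates.

When $X\le x_1$, the drift of $\theta^h(X)$ is $1+O(h+\frac1{nh}+|X-x|)$. When $X>x_1$, it is bounded and hence is $1+O(|X-\hat x|)$. The martingale part has second moment $O(1/n)$. Put $\phi=\mathbb E|X-\hat x|$, and note that $|x-\hat x|\le\phi$ and $\theta(\hat x(t))=t$. Then
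$$c\,\phi(t)\le\mathbb E|\theta(X(t))-t|\le Ch+C\int_0^t\phi .$$
Gronwall's inequality gives $\max_t|x-\hat x|\le Ch$, which proves 1).

For 2), by Theorem 1 it suffices to bound $\gamma_n$ from below. Let $t_1=(T_*+T)/2$. Let $\hat x$ use the fast rates until $T_*$, the slow rates on $[T_*;t_1]$, and the fast rates afterwards. It rests at $x_-$ during $[T_*;t_1]$ and then leaves with speed $f_+(x_-)>0$, so (6) holds.

Take $h=c_0n^{-1/3}$ with $c_0\le1$, and test times $T_*$, $t_1$ and $t_1\pm h$. We show that $\varepsilon\ge ch$ for all constant rates. We may assume $\varepsilon\le h$. The constants $C$ below do not depend on $c_0$. Proposition 5 gives
$$\int_0^{t_1}\delta\le Ch,\qquad \mathcal K(T_*)\le Cnh. \tag{8}$$

We next bound $\sigma$ on $[T_*;t_1]$. There $\hat p$ and $\hat q$ are constant, $\hat q$ is reversible with respect to $\hat p$, and all $p_\xi$ are positive. For an edge $\{\xi,\xi'\}$ write
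$$P=P_{\xi\xi'},\quad P'=P_{\xi'\xi},\quad \tilde P=p_\xi\,\hat q(\xi,\xi'),\quad \tilde P'=p_{\xi'}\,\hat q(\xi',\xi).$$
Reversibility gives $-\dot{\mathcal K}=\sum_{\rm edges}(P-P')\log(\tilde P/\tilde P')$. We claim that on each edge
$$\frac{(P-P')^2}{P+P'}\le(P-P')\log\frac{\tilde P}{\tilde P'}+C\big(|P-\tilde P|+|P'-\tilde P'|\big). \tag{9}$$
The ratios $P/\tilde P$ and $P'/\tilde P'$ lie in $[1/C_1;C_1]$ for a constant $C_1\ge1$. By symmetry assume $\tilde P\ge\tilde P'$.

- If $\tilde P\ge eC_1^2\tilde P'$, then $P\ge P'$ and the logarithm is at least one. The first term on the right of (9) then suffices.
- Otherwise all four fluxes are comparable. The left side of (9) is at most $(P-P')\log(P/P')$. Moreover $|P-P'|\,|\log(P/\tilde P)|\le C|P-\tilde P|$, and likewise for $P'$ and $\tilde P'$.

This proves (9). Summing over the edges gives $\sigma\le-\dot{\mathcal K}+Cn\delta$. Since $f_-(x_-)=0$, we also have $|\dot y|=|\dot x|\le\delta+C|x-\hat x|$ on $[T_*;t_1]$. At all times, $\sigma\le Cn$ and $|\dot y|\le C$. Together with (8) and $\mathcal K\ge0$, these bounds yield
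$$\int_{T_*}^{t_1+h}\sigma\le Cnh,\qquad\int_{T_*}^{t_1+h}|\dot y|^2\le Ch .$$
Proposition 4 with $s=T_*$ now gives $|\ddot x|\le C(1+\sqrt{nh})$ on $[t_1-h;t_1+h]$. Hence (6) becomes
$$c_1h\le2\varepsilon+Ch^2+Cc_0^{3/2}h .$$
For $c_0$ small and $n$ large, this forces $\varepsilon\ge c_1h/4$. Remark 1 completes the proof. ∎

### B. Detailed Balance

Binding that consumes no fuel obeys a constraint that intervals do not express.

**Definition 4 (Detailed Balance).** Constant rates in Example 1 satisfy *detailed balance* if there is $U:\{0,1\}^n\to\mathbb R$ such that
$$\alpha_{{\rm on},\xi,i}\,/\,\alpha_{{\rm off},\xi+e_i,i}=e^{U(\xi+e_i)-U(\xi)}\qquad\text{whenever }\xi_i=0 .$$
We write $\gamma_n^{\rm db}$ for the value gap when only such constants are admitted.

Rates that depend only on the number of occupied sites satisfy detailed balance, with $U$ a function of that number.

**Theorem 4 (Gap under Detailed Balance).** In Example 1, $\gamma_n^{\rm db}=\Theta(n^{-1/2})$ if $T<T_*$, and $\gamma_n^{\rm db}=\Theta(1)$ if $T>T_*$.

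*Proof.* The first claim follows from part 1) of Theorem 3, since $\gamma_n^{\rm db}\ge\gamma_n$. For the second, the upper bound holds because trajectories are bounded.

For the lower bound, let $\hat x$ use the fast rates until $t_1=(T_*+T)/2$ and the slow rates afterwards. Since $\hat x(t_1)>x_-$, the trajectory decreases after $t_1$. So there is $t_0\in(0;t_1)$ with $\hat x(t_0)=\hat x(T)$. Use the test times $t_0,t_1,T$, and suppose that some detailed balanced rates have a small $\varepsilon$.

Consider the classical free energy [13]
$$\mathcal F(p,y)=\sum_\xi p_\xi\big(\log p_\xi-U(\xi)\big)+n(y\log y-y).$$
Orient each edge in the direction of binding, so that $\sum_{\rm edges}(P-P')=n\dot x$. Detailed balance and the Cauchy–Schwarz inequality give
$$-\dot{\mathcal F}=\sum_{\rm edges}(P-P')\log\frac P{P'}\ \ge\ \sigma\ \ge\ cn\,\dot x^2 .$$
For small $\varepsilon$ we have $x(t_1)-x(t_0)\ge c$. Hence $\mathcal F$ drops by at least $cn$ between $t_0$ and $T$.

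On the other hand, $(\hat p,\hat y)$ is the same at $t_0$ and at $T$. At either time, Proposition 5 gives
$$\sum p_\xi\log p_\xi-\sum\hat p_\xi\log\hat p_\xi=\mathcal K+n(x-\hat x)\log\frac{\hat x}{1-\hat x}=O(n\varepsilon).$$
The ligand terms of $\mathcal F$ also differ by $O(n\varepsilon)$. Marton's inequality [14] states that any law $p$ and any product law $\hat p$ on $\{0,1\}^n$ can be coupled with expected Hamming distance at most $(n\mathcal K/2)^{1/2}$. The function $U$ changes by at most $C$ along an edge, so its means under $p$ and $\hat p$ differ by $O(n\sqrt\varepsilon)$.

Thus, at both times, $\mathcal F$ is within $Cn\sqrt\varepsilon$ of the same number. It follows that $cn\le Cn\sqrt\varepsilon$. So $\varepsilon$ is bounded below, and the argument of Remark 1 applies. ∎

**Remark 2.** The test in this proof does not depend on $n$. Constant rates of the lumped CCRN lift to rates that depend only on the number of occupied sites. Hence, for $T>T_*$, there is one cost for which the best constants of the original network approach the controlled optimum, while the best constants of the lumped network stay a fixed distance from it. A reduced model that keeps the lumped rates constant therefore misses behavior of the original model with constant rates.

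### C. SIR Models over Networks

A large number of species does not by itself close the gap. In the vaccination model of [1], location $i$ is vaccinated at a rate $\alpha_i\in[0;1]$, and susceptibles are replenished only by loss of immunity, at rate $\eta$. Normalize the total population to one, and let $v_V$ be the cumulative amount of vaccination. Under constant rates,
$$\ddot v_V=\sum_i\alpha_i\dot v_{S_i}\le\eta$$
on every contact network.

Now take the control that switches all vaccination rates from $0$ to $1$ at time $t_1$. Suppose that its susceptible fraction stays above $s$ on $[t_1;t_1+h]$, where $[t_1-h;t_1+h]\subseteq[0;T]$. Comparing second differences as in (6), all constant rates satisfy
$$\max_t|v_V-\hat v_V|\ge h(s-\eta h)/4,$$
regardless of the number of locations.

## V. Conclusion

For multisite mechanisms satisfying (A1)–(A3), the lumped control system of [1] is the limit of the behaviors generated by constant uncertain rates. The error is $O(n^{-1/3})$, and reversible binding shows that this exponent cannot be improved. In that model, detailed balance changes optimal values at leading order once the horizon exceeds $T_*$.

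The results are asymptotic, and their constants depend on the horizon and the interval widths. The approximation is in Wasserstein distance and makes no claim about the concentration of an individual block. We leave open the case $T=T_*$, the exact exponent of a general mechanism, and a description of the limit trajectories under detailed balance.

## VI. Proofs of Propositions 2 and 3

We begin with estimates common to both constructions. Put $w=w_*$ and $S=Z^1_a+Z^2_a$. Let $N^1,N^2$ be the martingales of the two groups in (3), and let $\nu=\sup|N^1|+\sup|N^2|$. Since $G$ is linear in its first argument,
$$D(t)=\int_0^t\big(G(D,y,\alpha^\circ)+u\,w(y)\,S\,(e_b-e_a)\big)ds+N^1(t)-N^2(t). \tag{10}$$
The drift of $Z^j_a$ is at least $-CZ^j_a$. Applying Gronwall's inequality to $Z^j_a-N^j_a$ gives $S\ge2S_0-2\nu$, where $S_0=e^{-CT}x_{0,a}>0$.

Choose $w_0>0$ and $C_0\ge1$ such that $w(y)\ge w_0$ and $|G(D,y,\alpha^\circ)|\le C_0|D|$ for all reachable $y$ and all $D$. Set $M=C_0/(w_0S_0)$. Both constructions will satisfy
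$$|u|\le M(\kappa+|D|) \tag{11}$$
for a constant $\kappa>0$. By (10), this implies $\sup|D|\le C(\kappa+\nu)$, with $C$ independent of $\kappa$.

Call a state *good* if $S\ge S_0$ and $M(\kappa+|D|)\le\bar u$. Fix $\kappa$ so small that $\nu\le\kappa$ forces the state to be good throughout $[0;T]$. By (3),
$$\mathbb P\{\text{the state is good throughout }[0;T]\}\ge1-C/m. \tag{12}$$

*Proof of Proposition 2.* Extend $\hat y$ to $\mathbb R$ by its values at the endpoints. Put $\tau=D_b/\kappa$. Let $u$ be the point of $[-\bar u;\bar u]$ nearest to
$$\frac{\kappa-G_b(D,\hat y(\tau),\alpha^\circ)}{w(\hat y(\tau))\,\max\{S,S_0\}} .$$
This quotient is at most $M(\kappa+|D|)$ in absolute value. So (11) holds, and $u$ equals the quotient in good states.

Let $\omega$ be the drift of $\tau$, which is bounded. In a good state, (10) shows that $\omega$ would equal one if $y(t)$ were replaced by $\hat y(\tau(t))$. In good states, therefore,
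$$|\omega(t)-1|\le C\big(|y(t)-\hat y(t)|+|\tau(t)-t|\big).$$
Equation (10) also gives $\mathbb E|\tau(t)-t|\le\mathbb E\int_0^t|\omega-1|+Ch$. By (12) and Gronwall's inequality,
$$\mathbb E|\tau(t)-t|+\mathbb E\int_0^t|\omega-1|\,ds\le C\Big(h+\int_0^t|y-\hat y|\,ds\Big). \tag{13}$$

Let $\Phi(s)=\int_0^s\beta^h$. Its derivative is bounded and $C/h$-Lipschitz. The process $\tau$ makes jumps of size $1/(\kappa m)$ at rate $O(m)$. Dynkin's formula gives
$$\Phi(\tau(t))-\Phi(\tau(0))=\int_0^t\beta^h(\tau)\,\omega\,ds+O\Big(\frac1{mh}\Big)+N'(t),$$
where $N'$ is a martingale with $\mathbb E|N'(t)|^2\le C/m$. Here $1/(mh)=h$.

By (13), we may replace $\omega$ by $1$, $\tau(t)$ by $t$ and $\tau(0)$ by $0$ within the claimed error. The statement follows because $|\Phi(t)-\int_0^t\beta|\le Ch$. ∎

*Proof of Proposition 3.* With $\operatorname{sgn}0=0$, take
$$u=\operatorname{sgn}(D_b)\,\min\{\bar u,\;M(\kappa+|D|)\}.$$
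Then (11) holds. Exchanging the two groups preserves the initial law and the dynamics, and it changes the sign of $D$. Hence $D_b(T)$ has a symmetric law.

The integer $\ell=m|D_b|$ makes jumps of $\pm1$, at rates $q^\pm$ with $q^++q^-\le Cm$. We claim that $q^+-q^-\ge cm$ in every good state. If $\ell\ge1$, then (10) gives
$$q^+-q^-\ge m\big(M(\kappa+|D|)\,w_0S_0-C_0|D|\big)\ge m\kappa .$$
If $\ell=0$, then $q^-=0$, and reaction $*$ gives $q^+\ge m\,\alpha^\circ_*w_0S_0$.

For a small fixed $\vartheta\in(0;1)$, good states therefore satisfy
$$q^+(e^{-\vartheta}-1)+q^-(e^{\vartheta}-1)\le-\vartheta(q^+-q^-)+\vartheta^2(q^++q^-)\le-c_2m$$
with $c_2>0$. So $\exp(c_2mt-\vartheta\ell(t))$, stopped on leaving the good states, is a nonnegative supermartingale with initial value at most one. At a zero of $\ell$ in $[h;T]$ before stopping, it is at least $e^{c_2mh}$. By the maximal inequality and (12), $\ell$ has a zero in $[h;T]$ with probability at most $e^{-c_2mh}+C/m$. Since $mD_b$ is an integer with unit jumps, it cannot change sign without vanishing. ∎
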